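# Sharp Conditions for Summable Steps of Trust Region Algorithms near a Strict Minimizer in Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the trust region algorithms of Yuan (1983) for minimizing $h(f(x))$, where $h$ is convex and $f$ has a locally Lipschitz Jacobian. The iterates are assumed to stay near a strict minimizer at which the objective grows with order $p\ge2$ and satisfies a matching inequality of Łojasiewicz type. For a family of bounds on the model matrices $B_k$, involving both $k$ and the sum $S_k$ of the radii, we determine exactly which bounds make the steps summable for all such problems. For example, $\|B_k\|=O(k^\beta)$, $0\le\beta\le1$, does so if and only if $p+\beta<3$. The Łojasiewicz inequality is automatic when $h$ is semialgebraic and $f$ is sufficiently smooth, so minimax and $L_1$ problems need no strict complementarity. For smooth problems with a positive definite Hessian, Powell's bound $O(1+S_k)$ can be relaxed to $O((1+S_k)^2)$, and the exponent is best possible.

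**Key words:** Trust Region Algorithms, Nonsmooth Optimization, Unbounded Model Matrices, Finite Length.

## 1. Introduction

Powell (1975) proved that the steps of a class of trust region algorithms are summable near a nondegenerate minimizer of a smooth function, and Yuan (1983) extended this to the problem

$$\min_{x\in\mathbb R^n}F(x)=h(f(x)). \tag{1.1}$$

Here $h:\mathbb R^m\to\mathbb R$ is convex, and $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $J$. We ask how far the hypotheses of these theorems can be weakened.

The algorithms are Yuan's. Fix any norm on $\mathbb R^n$, with its subordinate matrix norm, and write $\ell(x;d)=h(f(x)+J(x)d)$. Given $x_k$, a radius $\Delta_k>0$ and a symmetric matrix $B_k$, the step $d_k$ is a global minimizer of

$$\phi_k(d)=\ell(x_k;d)+\tfrac12d^TB_kd\quad\text{subject to }\|d\|\le\Delta_k. \tag{1.2}$$

We take $x_{k+1}=x_k+d_k$ if this reduces $F$, and $x_{k+1}=x_k$ otherwise. With $P_k=F(x_k)-\phi_k(d_k)$, iteration $k$ is called *successful* if $F(x_k)-F(x_k+d_k)\ge c_2P_k$. The radii never exceed a constant $\bar\Delta$, and

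$$\begin{aligned}\|d_k\|&\le\Delta_{k+1}\le c_1\|d_k\|&&\text{if $k$ is successful,}\\ c_3\|d_k\|&\le\Delta_{k+1}\le c_4\|d_k\|&&\text{otherwise,}\end{aligned} \tag{1.3}$$

where $c_1\ge1$, $0<c_2<1$ and $0<c_3\le c_4<1$. Define

$$\Psi(x,t)=F(x)-\min_{\|d\|\le t}\ell(x;d),\qquad S_k=\sum_{i=1}^k\Delta_i. \tag{1.4}$$

A Kuhn–Tucker point is a point with $\Psi(x,1)=0$. The calculation stops at such a point, and by a *run* we mean a calculation that never stops. In a run $P_k>0$, so $d_k\ne0$ and every successful step is accepted.

Let $x^*$ be a local minimizer, and let $e(x)=F(x)-F(x^*)$. The main theorem of Yuan (1983, Section 3) assumes that the iterates eventually stay in a ball about $x^*$ on which, for some $\alpha>0$,

$$e(x)\ge\alpha\|x-x^*\|^2, \tag{I}$$

$$\Psi(x,\|x-x^*\|)\ge\alpha\,e(x). \tag{II}$$

It states that $\sum\|d_k\|<\infty$ if

$$\|B_k\|\le C(1+S_k). \tag{1.5}$$

For convergence of a subsequence to stationarity, much weaker bounds than (1.5) are known to suffice. Powell (1984) allowed $\|B_k\|=O(k)$, Yuan (1985) carried this over to (1.1), and Toint (1988) required only the divergence of a series of reciprocal curvature bounds. Complexity estimates with unbounded matrices are given by Leconte and Orban (2023) and by Diouane, Habiboullah and Orban (2024).

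We know of no such improvement of the summability theorem. The recent study of Rieussec and Bastin (2026), for instance, obtains summable radii for step-based rules from Powell's theorem. The finite length theorems of Absil, Mahony and Andrews (2005) and of Attouch, Bolte and Svaiter (2013) cover degenerate minimizers. They depend, however, on descent inequalities that the present algorithms need not satisfy.

We replace (I) and (II) by the following conditions, in which $p\ge2$:

$$e(x)\ge\alpha\|x-x^*\|^p, \tag{I$_p$}$$

$$\Psi(x,\sigma(x))\ge\alpha\,\sigma(x)^2,\quad\text{where }\sigma(x)=e(x)^{1-1/p}. \tag{II$_p$}$$

Yuan's conditions imply these with $p=2$. We replace (1.5) by

$$\|B_k\|\le w_k\,g(k/w_k),\qquad w_k=\omega(S_k), \tag{1.6}$$

where $\omega,g:[0,\infty)\to[1,\infty)$ are continuous and nondecreasing, and $g$ is concave. The choice $g\equiv1$ gives the bound $\omega(S_k)$, and $\omega\equiv1$ gives the bound $g(k)$. Put $G(u)=\int_0^u dv/g(v)$. Our conditions on (1.6) are

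$$\int_0^\infty\frac{dt}{\omega(t)}=\infty, \tag{H1}$$

$$\lim_{u\to\infty}\frac{g(u)}u=0\ \text{ if }p=2,\qquad\int_1^\infty G(u)^{-1/(p-2)}du<\infty\ \text{ if }p>2. \tag{H2}$$

Section 2 estimates the radii and the reductions in $F$. In Section 3 it is proved that, if $J$ is locally Lipschitz and the iterates eventually stay in a ball where (I$_p$) and (II$_p$) hold, then (H1) and (H2) make both $\sum\|d_k\|$ and $\sum\|x_k-x^*\|$ finite. When $g$ is bounded, the first sum is finite without the Lipschitz condition, so Yuan's theorem is a special case. Section 4 gives a counterexample whenever (H1) or (H2) fails. In particular, for this class of problems and $C\ge1$, we obtain the following thresholds.

| Bound on $\lVert B_k\rVert$ | The steps are always summable if and only if |
|---|---|
| $C$, or $C(1+S_k)$ | $p<3$ |
| $\omega(S_k)$ | $p<3$ and (H1) holds |
| $C(1+k)^\beta$, $0\le\beta\le1$ | $p+\beta<3$ |

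Section 5 removes (II$_p$) when $h$ is semialgebraic and $f$ is sufficiently smooth. Section 6 shows that under a strong convexity condition, which covers Powell's smooth case, the exact criterion has $\sqrt\omega$ in place of $\omega$ in (H1).

## 2. Step Bounds and Reductions

In this section and the next, we assume that (I$_p$) and (II$_p$) hold, with $\alpha\le1$, on a closed ball $\mathcal N$ centred at $x^*$. We consider a run with $x_k\in\mathcal N$ for all $k\ge k_0$. A local minimizer is a Kuhn–Tucker point (Yuan, 1983, Lemma 3.1), so $x_k\ne x^*$. Hence, for $k\ge k_0$, the sequences

$$e_k=e(x_k),\qquad\rho_k=e_k^{1/p},\qquad\sigma_k=\sigma(x_k)=\rho_k^{p-1}$$

are positive and nonincreasing. Let $\chi_k$ be $1$ if iteration $k$ is successful and $0$ otherwise. Let $\{M_k\}$ be any nondecreasing sequence with $M_k\ge\max\{1,\|B_k\|\}$. The letters $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line. We fix $K\ge1$ such that $|u^TBv|\le K\|B\|\|u\|\|v\|$ for all $B,u,v$.

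Convexity of $\ell(x;\cdot)$ gives

$$\Psi(x,t)\ge\min\{1,t/s\}\,\Psi(x,s),\qquad s,t>0. \tag{2.1}$$

We note that (I$_p$) and (II) imply (II$_p$), with a different constant. Indeed, (2.1) and (II) give $\Psi(x,\sigma)\ge\alpha\min\{e,\ \sigma e/\|x-x^*\|\}$. Here $e/\|x-x^*\|\ge\alpha^{1/p}\sigma$ by (I$_p$), and $e=\sigma^2e^{2/p-1}\ge c\sigma^2$ because $e$ is bounded on $\mathcal N$.

The first two lemmas are versions of estimates of Powell (1975) and Yuan (1983).

**Lemma 2.1** *For $k\ge k_0$ we have $P_k\ge c\,\sigma_k\min\{\Delta_k,\sigma_k/M_k\}$.*

**Proof** If $0<t\le\min\{\Delta_k,\sigma_k\}$, then (2.1) and (II$_p$) give

$$P_k\ge\Psi(x_k,t)-\tfrac12KM_kt^2\ge\alpha\sigma_kt-\tfrac12KM_kt^2.$$

Take $t=\min\{\Delta_k,\alpha\sigma_k/(KM_k)\}$. $\square$

**Lemma 2.2** *For all $k$ we have $S_k\le C(1+\sum_{i<k}\chi_i\|d_i\|)$. For $k\ge k_0$ we have $\chi_k\|d_k\|\le C\rho_k$.*

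**Proof** Summing the inequality $\Delta_{i+1}\le c_4\Delta_i+c_1\chi_i\|d_i\|$ over $i<k$ gives $(1-c_4)S_k\le\Delta_1+c_1\sum_{i<k}\chi_i\|d_i\|$. If $k\ge k_0$ is successful, then $\|d_k\|\le\|x_k-x^*\|+\|x_{k+1}-x^*\|\le2\alpha^{-1/p}\rho_k$. $\square$

A short step inside the trust region reduces the radius even when it is successful. To control such steps we use the inequality

$$\ell(x_k;d_k)-\ell(x_k;d_k+u)\le KM_k\|d_k\|\|u\|\quad\text{for all }u,\text{ if }\|d_k\|<\Delta_k. \tag{2.2}$$

It holds because, for small $t>0$, optimality and convexity give

$$0\le\phi_k(d_k+tu)-\phi_k(d_k)\le t\,[\ell(x_k;d_k+u)-\ell(x_k;d_k)+u^TB_kd_k]+O(t^2).$$

**Lemma 2.3** *If $J$ is locally Lipschitz, there is $c_*>0$ such that*

$$\Delta_{k+1}\ge c_*\sigma_{k+1}/M_k,\qquad k\ge k_0. \tag{2.3}$$

**Proof** The function $h$ is Lipschitz on bounded sets. So, for $x$, $d$ and $u$ in bounded sets,

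$$|\ell(x+d;u)-\ell(x;d+u)|\le C\|d\|(\|d\|+\|u\|). \tag{2.4}$$

The case $u=0$ is $|F(x+d)-\ell(x;d)|\le C\|d\|^2$.

Suppose that iteration $k$ is unsuccessful. Then

$$(1-c_2)P_k<F(x_k+d_k)-\phi_k(d_k)\le CM_k\|d_k\|^2.$$

Lemma 2.1 gives $P_k\ge c\sigma_k\min\{\|d_k\|,\sigma_k/M_k\}$. Hence $\|d_k\|\ge c\sigma_k/M_k\ge c\sigma_{k+1}/M_k$.

Suppose next that it is successful and $\|d_k\|<\Delta_k$. Then $x_{k+1}=x_k+d_k\in\mathcal N$. By (II$_p$), (2.4) and (2.2),

$$\alpha\sigma_{k+1}^2\le\Psi(x_{k+1},\sigma_{k+1})\le CM_k\|d_k\|(\|d_k\|+\sigma_{k+1}).$$

Whether or not $\|d_k\|\ge\sigma_{k+1}$, it follows that $\|d_k\|\ge c\sigma_{k+1}/M_k$.

In these two cases (2.3) follows from $\Delta_{k+1}\ge c_3\|d_k\|$. In the remaining case the iteration is successful and $\|d_k\|=\Delta_k$, so $\Delta_{k+1}\ge\Delta_k$. Since $\sigma_{k+1}/M_k$ is nonincreasing, induction completes the proof, once $c_*$ is reduced so that (2.3) holds for $k=k_0$. $\square$

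Balancing successful against unsuccessful iterations by means of a lower bound on the radius is an idea of Powell (1984). In the next result we have to allow for the factor $\sigma_{k+1}$ in (2.3), which may tend to zero. Put $\tau_0=0$ and $\tau_k=\sum_{i\le k}1/M_i$.

**Theorem 2.4** *If $J$ is locally Lipschitz, then*

$$\rho_k\le C\,R(\tau_k),\qquad k\ge k_0, \tag{2.5}$$

*where $R(s)=\exp(-\epsilon s)$ for some $\epsilon>0$ if $p=2$, and $R(s)=(1+s)^{-1/(p-2)}$ if $p>2$.*

**Proof** Let $k_1=k_0+1$, and define $T_k=\int_{e_k}^{e_{k_1}}s^{2/p-2}ds$ for $k\ge k_1$. For $i\ge k_1$, Lemmas 2.1 and 2.3 give $P_i\ge c\sigma_i^2/M_i$. Therefore

$$T_{i+1}-T_i\ge(e_i-e_{i+1})/\sigma_i^2\ge c\chi_i/M_i. \tag{2.6}$$

By (2.3), the numbers $z_i=\log(\Delta_iM_{i-1}/(c_*\sigma_i))$ are nonnegative. By (1.3), $\Delta_{i+1}/\Delta_i\le c_4(c_1/c_4)^{\chi_i}$, which is the same as

$$\log\frac1{c_4}\le\chi_i\log\frac{c_1}{c_4}+(z_i-z_{i+1})+\log\frac{M_i}{M_{i-1}}+\log\frac{\sigma_i}{\sigma_{i+1}}. \tag{2.7}$$

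Divide by $M_i$ and sum over $k_1\le i<k$. By (2.6), the first term on the right contributes at most $CT_k$. The next two contribute at most a constant, because

$$\frac{z_i-z_{i+1}}{M_i}\le\frac{z_i}{M_i}-\frac{z_{i+1}}{M_{i+1}},\qquad\frac1{M_i}\log\frac{M_i}{M_{i-1}}\le\frac1{M_{i-1}}-\frac1{M_i}.$$

The last contributes at most $\log(e_{k_1}/e_k)\le e_{k_1}^{1-2/p}T_k$. Thus $\tau_k\le C(1+T_k)$.

If $p=2$, then $T_k=\log(e_{k_1}/e_k)$. If $p>2$, then $1+T_k\le C\rho_k^{-(p-2)}$. In both cases (2.5) follows. $\square$

## 3. Convergence Results

In this section we also assume (1.6), and we take $M_k=w_kg(k/w_k)$. Since $g$ is concave and positive, $g(u)/u$ is nonincreasing. Hence $wg(k/w)$ is nondecreasing in both $w$ and $k$. It follows that $\{M_k\}$ is nondecreasing and that

$$M_k\ge\max\{w_k,g(k)\}\ge1. \tag{3.1}$$

Also $g$ grows at most linearly, so $G(u)\to\infty$ as $u\to\infty$.

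The rate (2.5) depends on $M_k$, which itself depends on the sum that we wish to bound. Two lemmas resolve this. The first is a discrete form of Osgood's classical criterion for differential equations.

**Lemma 3.1** *Let $\Omega$ be positive and nondecreasing, with $\int_0^\infty dt/\Omega(t)=\infty$. Let $a_k\ge0$, and suppose that $S_k\le A(1+\sum_{i<k}a_i)$ for all $k$, where $A$ is a constant. If $\sum a_k/\Omega(S_k)<\infty$, then $\sum a_k<\infty$ and $\{S_k\}$ is bounded.*

**Proof** Put $t_k=A(1+\sum_{i<k}a_i)$. Then

$$\int_{t_k}^{t_{k+1}}\frac{dt}{\Omega(t)}\le\frac{Aa_k}{\Omega(t_k)}\le\frac{Aa_k}{\Omega(S_k)}.$$

These integrals have a finite sum, so $\{t_k\}$ is bounded. $\square$

**Lemma 3.2** *If (H2) holds and $R$ has the form given in Theorem 2.4, then $\sum_kR(\tau_k)/w_k<\infty$.*

**Proof** For $i\le k$ we have $M_i\le w_kg(i/w_k)$, and so

$$\tau_k\ge\sum_{i=1}^k\int_{i/w_k}^{(i+1)/w_k}\frac{dv}{g(v)}\ge G(k/w_k)-1.$$

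Define $v_k$ by $G(v_k)=\tau_k+2$ for $k\ge0$. Since $\tau_k\le\tau_{k-1}+1$, the last inequality gives $k/w_k\le v_{k-1}$. Consequently

$$\frac1{M_k}=\int_{v_{k-1}}^{v_k}\frac{dv}{g(v)}\le\frac{v_k-v_{k-1}}{g(k/w_k)},$$

that is, $1/w_k\le v_k-v_{k-1}$. The function $R$ decreases and satisfies $R(s)\le CR(s+2)$. Hence

$$\sum_k\frac{R(\tau_k)}{w_k}\le C\sum_kR(G(v_k))(v_k-v_{k-1})\le C\int_0^\infty R(G(u))\,du.$$

If $p>2$, the integral is finite by (H2). If $p=2$, then (H2) gives $G(u)/\log u\to\infty$, so the integral is finite for every $\epsilon>0$. $\square$

We now come to the main result.

**Theorem 3.3** *Let $J$ be locally Lipschitz, and let (I$_p$) and (II$_p$) hold on $\mathcal N$ for some $p\ge2$. Suppose that a run eventually stays in $\mathcal N$ and satisfies (1.6). If (H1) and (H2) hold, then*

$$\sum_{k=1}^\infty\|x_k-x^*\|<\infty\qquad\text{and}\qquad\sum_{k=1}^\infty\|d_k\|\le\sum_{k=1}^\infty\Delta_k<\infty. \tag{3.2}$$

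*Moreover $\|B_k\|\le Cg(k)$, and*

$$\|x_k-x^*\|\le\begin{cases}C\exp(-cG(k)),&p=2,\\ C\,G(k)^{-1/(p-2)},&p>2.\end{cases} \tag{3.3}$$

**Proof** Put $a_k=R(\tau_k)$. Lemma 2.2 and Theorem 2.4 give $S_k\le A(1+\sum_{i<k}a_i)$ for some $A$. Lemma 3.2 gives $\sum a_k/\omega(S_k)<\infty$. By Lemma 3.1 with $\Omega=\omega$, the series $\sum a_k$ converges and $\{S_k\}$ is bounded. Since $\|x_k-x^*\|\le C\rho_k\le Ca_k$ for $k\ge k_0$, we obtain (3.2).

Now $\{w_k\}$ is bounded, so $M_k\le w_kg(k)\le Cg(k)$. Therefore $\tau_k\ge c(G(k)-1)$, and (3.3) follows from (2.5). $\square$

**Corollary 3.4** *In Theorem 3.3, conclusion (3.2) remains true if (1.6), (H1) and (H2) are replaced by either of the following assumptions:*

*(a) $p=2$ and $\|B_k\|\le\omega(S_k)+\zeta_k$, where $\omega$ satisfies (H1) and $\zeta_k=o(k)$;*

*(b) $\|B_k\|\le C(1+\sum_{i\le k}\Delta_i^\gamma)$, where $0<\gamma\le1$ and $p<2+\gamma$.*

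**Proof** In case (a), define

$$g_0(u)=\inf_{\delta>0}\Big\{\delta u+\sup_k\max\{0,\zeta_k-\delta k\}\Big\}.$$

This function is nonnegative, continuous, concave and nondecreasing. It satisfies $g_0(u)=o(u)$ and $g_0(k)\ge\zeta_k$. With $g=1+g_0$ we have $w_kg(k/w_k)\ge w_k+g_0(k)$, so the theorem applies.

In case (b), Hölder's inequality gives $\sum_{i\le k}\Delta_i^\gamma\le k^{1-\gamma}S_k^\gamma$. So (1.6) holds with $\omega(t)=1+t$ and $g(u)=C(1+u^{1-\gamma})$. Then $G(u)$ has order $u^\gamma$, and (H2) holds. $\square$

For bounds that depend only on $S_k$, continuity of $J$ is enough to make the steps summable. The proof divides the reduction in $F$ by a power of $e_k$, as Powell (1975) and Yuan (1983) do for $p=2$.

**Theorem 3.5** *Let $f$ be merely continuously differentiable, and let (I$_p$) and (II$_p$) hold on $\mathcal N$ with $2\le p<3$. Suppose that a run eventually stays in $\mathcal N$ and satisfies $\|B_k\|\le C\omega(S_k)$, where (H1) holds. Then $\sum\Delta_k<\infty$, the matrices $B_k$ are bounded, and $x_k\to x^*$.*

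**Proof** We may take $M_k=Cw_k$. Let $k\ge k_0$ be successful. The bounds $\|d_k\|\le\Delta_k$, $\|d_k\|\le C\rho_k$ and $\rho_k^{p-2}\le C$ give

$$\min\{\Delta_k,\sigma_k/M_k\}\ge c\rho_k^{p-2}\|d_k\|/w_k.$$

By Lemma 2.1, $e_k-e_{k+1}\ge c\rho_k^{2p-3}\|d_k\|/w_k$. Hence

$$\sum_{k\ge k_0}\frac{\chi_k\|d_k\|}{w_k}\le C\sum_{k\ge k_0}(e_k-e_{k+1})e_k^{3/p-2}\le C\int_0^{e_{k_0}}s^{3/p-2}ds<\infty.$$

Lemmas 2.2 and 3.1 show that $\{S_k\}$ is bounded, and therefore so is $\{M_k\}$.

Suppose that $\{\sigma_k\}$ is bounded away from zero. Since $\Delta_k\to0$, Lemma 2.1 gives $P_k\ge c\Delta_k$. Uniform continuity of $J$ on bounded sets gives $F(x_k+d_k)-\phi_k(d_k)=o(\Delta_k)$. So all late iterations are successful. If $\|d_k\|<\Delta_k$, then (2.2) gives

$$\alpha\sigma_k^2\le\Psi(x_k,\sigma_k)\le F(x_k)-\ell(x_k;d_k)+KM_k\|d_k\|(\sigma_k+\|d_k\|)\le C\|d_k\|,$$

which is impossible for large $k$. Thus eventually $\Delta_{k+1}\ge\|d_k\|=\Delta_k$, contrary to $\Delta_k\to0$. Hence $e_k\to0$, and (I$_p$) gives $x_k\to x^*$. $\square$

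Yuan's theorem follows by taking $p=2$ and $\omega(t)=1+t$.

## 4. Necessity of the Conditions

In this section it is shown that neither (H1) nor (H2) can be weakened. We use the Euclidean norm on $\mathbb R^2$ and the convex minimax problem

$$h=\|\cdot\|_\infty,\qquad f(a,y)=\frac\eta{2p}\,(|a|^p,|y|^p)^T,\qquad x^*=0. \tag{4.1}$$

Here $f$ is twice continuously differentiable, and (I$_p$) holds everywhere. Since $\ell(x;-x/p)=0$, Yuan's condition (II) also holds everywhere. Hence (II$_p$) holds on every ball about $x^*$. The runs below take long steps that are almost tangent to the level sets, a device also found in the example of Yuan (1998).

**Theorem 4.1** *Let $p\ge2$, and let $\omega$ and $g$ be as in (1.6). Suppose that (H1) or (H2) fails. For any $\Delta_1\in(0,\bar\Delta]$ and any radius rule allowed in Section 1, there are $\eta>0$ and a run on (4.1) with the following properties. The matrices $B_k$ are positive definite and satisfy (1.6), every iteration is successful, and $x_k\to x^*$, but*

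$$\sum_k\|d_k\|=\sum_k\|x_k-x^*\|=\infty.$$

**Proof** Let $0<\eta\le1/(8p)$ and $H_k\ge1$ be numbers to be chosen later. Start at $x_1=(a_1,0)^T$, where $a_1=\min\{1,4\Delta_1\}$. Given $x_k=(a_k,y_k)^T$ with $0<a_k\le1$ and $|y_k|\le a_k/2$, define

$$\theta_k=\frac{\eta a_k^{p-2}}{H_k},\qquad b_k=a_k\sqrt{\tfrac1{16}-\theta_k^2},\qquad d_k=(-\theta_ka_k,\ \pm b_k)^T.$$

The sign is opposite to that of $y_k$, and is arbitrary if $y_k=0$. We have $\theta_k\le1/(8p)$, $a_k/5\le b_k\le a_k/4$ and $\|d_k\|=a_k/4$. The point $x_{k+1}=x_k+d_k$ satisfies

$$a_{k+1}=(1-\theta_k)a_k=a_k-\eta a_k^{p-1}/H_k \tag{4.2}$$

and $|y_{k+1}|\le3a_k/10\le a_{k+1}/2$. So the construction can be continued. Set

$$B_k=\frac{H_k}2\begin{pmatrix}1&0\\0&0\end{pmatrix}+\frac12\Big(I-\frac{d_kd_k^T}{\|d_k\|^2}\Big).$$

This matrix is positive definite, $\|B_k\|\le H_k$, and $B_kd_k=-\nabla f_1(x_k)$.

We check that this is a run. We have $F(x_k)=f_1(x_k)$. The first component of $f(x_k)+J(x_k)d_k$ equals $(1-p\theta_k)F(x_k)\ge\frac78F(x_k)$. The second has modulus at most $2^{-p}(1+p/2)F(x_k)\le\frac12F(x_k)$. Therefore the inequality

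$$\phi_k(d)\ge f_1(x_k)+\nabla f_1(x_k)^Td+\tfrac12d^TB_kd,$$

which is true for all $d$, is an equality at $d_k$. As $d_k$ is the unique minimizer of the right side, it is the unique minimizer of $\phi_k$. Further,

$$F(x_k)-F(x_{k+1})\ge p\theta_k(1-\theta_k)^{p-1}F(x_k)\ge\tfrac12p\theta_kF(x_k)=P_k,$$

so the iteration is successful. The steps are feasible, because $\|d_1\|\le\Delta_1$ and $\|d_{k+1}\|<\|d_k\|\le\Delta_{k+1}$.

Put $L_0=0$ and $L_k=\sum_{i\le k}a_i/4$, so that $L_k\le S_k$. This number is known before $H_k$ is chosen. By (3.1), it remains to choose $H_k\le\max\{\omega(L_k),g(k)\}$ so that $a_k\to0$ and $\sum a_k=\infty$.

*Suppose that (H2) fails.* Take $H_k=g(k)$. Since $\sum1/g(k)=\infty$, equation (4.2) gives $a_k\to0$.

If $p=2$, there is $\delta>0$ with $g(u)\ge\delta u$ for all $u$. Choosing $\eta\le\delta/2$ gives $\theta_k\le1/(k+1)$, and hence $a_k\ge a_1/k$.

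If $p>2$, we use $(1-\theta_k)^{2-p}\le(1-p\theta_k)^{-1}\le1+2p\theta_k$. This gives $a_{k+1}^{2-p}\le a_k^{2-p}+1/g(k)$, and hence

$$a_{k+1}\ge\big(a_1^{2-p}+G(k)\big)^{-1/(p-2)}. \tag{4.3}$$

In both cases $\sum a_k=\infty$.

*Suppose that (H1) fails.* Let $Q(s)=4\eta\int_s^\infty dt/\omega(t)$, with $\eta$ so small that $Q(0)\le a_1$. Take $H_k=1$ if $a_k-\eta a_k^{p-1}\ge Q(L_k)$, and $H_k=\omega(L_k)$ otherwise.

We show by induction that $a_k\ge Q(L_{k-1})$. With the first choice of $H_k$, the inductive step is immediate. With the second,

$$a_{k+1}\ge a_k-\frac{\eta a_k}{\omega(L_k)}\ge Q(L_{k-1})-\frac{4\eta(L_k-L_{k-1})}{\omega(L_k)}\ge Q(L_k).$$

If $\{L_k\}$ were bounded, then $\{a_k\}$ would be bounded away from zero, which contradicts the definition of $L_k$. So $\sum a_k=\infty$ and $Q(L_k)\to0$. Finally, if $a_k\to a>0$, then $H_k=1$ for all large $k$. By (4.2) we would then have $a_k-a_{k+1}\ge\eta a^{p-1}$ for all large $k$, which is impossible. Hence $a_k\to0$. $\square$

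Inequality (4.3) holds for $H_k=g(k)$ whether or not (H2) fails. So the order of the rate (3.3) for $p>2$ is also attained.

## 5. Minimax, $L_1$ and Other Semialgebraic Problems

Yuan (1983) verified (I) and (II) for minimax and $L_1$ problems under second order sufficiency, with unique and strictly complementary multipliers. In this section we show that the growth condition is all that is required.

We assume that $h$ is semialgebraic or, more generally, definable in an o-minimal structure on the real field. We also assume that $f$ is $\nu$ times continuously differentiable for an integer $\nu\ge p$, and that (I$_p$) holds near $x^*$. The map $f$ need not be definable. By (2.1), a change of norm alters only the constant in (II$_p$), so we use the Euclidean norm. We take $x^*=0$ and $F(0)=0$.

The following facts are used (van den Dries and Miller, 1996).

- Sets described by first order formulas in definable sets are definable.
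- Each point in the closure of a definable set is the limit, as $t\downarrow0$, of a definable curve in that set.
- A definable real function on $(0,t_0)$ is continuously differentiable, and either constant or strictly monotone, on some interval $(0,t_1)$.

In particular, let $u$ and $v>0$ be definable functions that tend to zero as $t\downarrow0$. Then $v'>0$ near zero and $u'/v'$ has a limit in $[-\infty,\infty]$, so l'Hôpital's rule gives

$$\lim_{t\downarrow0}u'/v'=\lim_{t\downarrow0}u/v. \tag{5.1}$$

When $F$ itself is semialgebraic, lower bounds on subgradients are derived from growth conditions by Drusvyatskiy and Ioffe (2015) and by Phạm (2020). For $p=2$, Chieu, Hien, Nghia and Tuan (2021) treat a class that includes the case of polyhedral $h$. We adapt the semialgebraic curve argument, making the Taylor remainder of $f$ an extra variable.

**Lemma 5.1** *For all $x\ne0$ near $0$ and all $\lambda\in\partial h(f(x))$, we have $\|x\|\,\|J(x)^T\lambda\|\ge e(x)/4$.*

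**Proof** Let $q$ be the Taylor polynomial of $f$ of degree $\nu$ at $0$, with Jacobian $q'$. By (I$_p$),

$$\|f(x)-q(x)\|+\|x\|\,\|J(x)-q'(x)\|=o(\|x\|^\nu)=o(e(x)). \tag{5.2}$$

Suppose that the inequality fails for pairs $(\hat x_j,\lambda_j)$ with $\hat x_j\to0$. Subgradients of $h$ are locally bounded, so we may assume that $\lambda_j\to\lambda^*$. Consider the definable set of all $(x,z,\lambda,\delta)$ such that

$$x\ne0,\quad h(z)>0,\quad\lambda\in\partial h(z),\quad\|z-q(x)\|\le\delta h(z),\quad\|x\|\,\|q'(x)^T\lambda\|\le\tfrac12h(z).$$

By (5.2), for large $j$ it contains points $(\hat x_j,f(\hat x_j),\lambda_j,\delta_j)$ with $\delta_j\to0$. So it contains a definable curve $(x(t),z(t),\lambda(t),\delta(t))$ that tends to $(0,f(0),\lambda^*,0)$. After shortening and reparametrizing the curve, we may assume that $\|x(t)\|=t$, and that the curve and $E(t)=h(z(t))$ are continuously differentiable.

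Put $y(t)=z(t)-q(x(t))$, so that $y=o(E)$. Applying (5.1) to the components of $x(t)/t$ and of $y(t)/E(t)$, we find $\|x'(t)\|\to1$ and $y'=o(E')$. The function $s\mapsto h(z(s))-\lambda(t)^Tz(s)$ is least at $s=t$. Therefore

$$E'=\lambda^Tz'=\lambda^Tq'(x)x'+\lambda^Ty'\le(1+o(1))\frac E{2t}+o(E').$$

Thus $tE'\le\frac34E$ for small $t$. So $E(t)/t^{3/4}$ is nonincreasing, and $E(t)\ge ct^{3/4}$ near zero. On the other hand, $E\le C\|z-f(0)\|\le C(t+\delta E)$, which gives $E=O(t)$. This is a contradiction. $\square$

The next lemma passes from subgradients to the linearized model. For related results see Drusvyatskiy and Lewis (2018).

**Lemma 5.2** *Condition (II$_p$) holds on some ball about $x^*$.*

**Proof** By Lemma 5.1 and (I$_p$), there is $b\in(0,1]$ such that

$$\|J(y)^T\lambda\|\ge b\,\sigma(y)\quad\text{for all }\lambda\in\partial h(f(y)) \tag{5.3}$$

and all $y$ near $0$. Let $x\ne0$ be so close to $0$ that $e(x)\le1$, and that (5.3) holds on the ball with centre $x$ and radius $\sigma=\sigma(x)$. Put $s=b\sigma/4$ and $t=\theta\sigma$, where $\theta\in(0,1]$. Let $y$ minimize $F(y)+s\|y-x\|$ subject to $\|y-x\|\le t$. We claim that

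$$F(x)-F(y)\ge st. \tag{5.4}$$

This is clear if $\|y-x\|=t$. Otherwise $F(y+u)+s\|u\|\ge F(y)$ for all small $u$. Since $F(y+u)=\ell(y;u)+o(\|u\|)$, the convex function $\ell(y;u)+s\|u\|$ is then least at $u=0$. So some $\lambda\in\partial h(f(y))$ has $\|J(y)^T\lambda\|\le s$. By (5.3), $\sigma(y)\le\sigma/4$, and hence $e(y)\le e(x)/4$. It follows that $F(x)-F(y)\ge\frac34e(x)\ge\frac34\sigma^2\ge st$, which proves (5.4).

From (5.4) and (2.4),

$$\Psi(x,\sigma)\ge F(x)-\ell(x;y-x)\ge(b\theta/4-C\theta^2)\,\sigma^2,$$

where $C$ is independent of $x$ and $\theta$. A small fixed $\theta$ gives the result. $\square$

**Theorem 5.3** *Under the assumptions of this section, there is a ball about $x^*$ with the following property. If a run eventually stays in the ball and satisfies (1.6), where (H1) and (H2) hold, then all the conclusions of Theorem 3.3 hold.*

**Proof** Since $\nu\ge2$, the Jacobian is locally Lipschitz. Apply Lemma 5.2 and Theorem 3.3. $\square$

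**Corollary 5.4** *Let $h$ be convex and semialgebraic, for example $\|\cdot\|_\infty$ or $\|\cdot\|_1$. Let $f$ be twice continuously differentiable, let (I) hold near $x^*$, and let $\omega$ satisfy (H1). Consider a run that eventually stays sufficiently near $x^*$. If $\|B_k\|\le\omega(S_k)+o(k)$, then (3.2) holds. If $\|B_k\|\le\omega(S_k)$, then in addition $\{B_k\}$ is bounded and $x_k\to x^*$ R-linearly.*

**Proof** Use Lemma 5.2 with $p=\nu=2$. The first assertion is Corollary 3.4(a), and the second is Theorem 3.3 with $g\equiv1$. $\square$

Orders between $2$ and $3$ also occur. For instance, if $h(z)=\sum_i|z_i|^{5/2}$, $f(x^*)=0$ and $J(x^*)$ has rank $n$, then (I$_p$) holds with $p=5/2$, while (I) fails.

## 6. Strongly Convex Problems

The examples of Section 4 make use of flat pieces of the level sets. In this section we exclude these by assuming that $x^*$ is a Kuhn–Tucker point and that, for some $\mu>0$,

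$$F(y)\ge\ell(x;y-x)+\mu\|y-x\|^2\quad\text{for all }x,y\in\mathcal N. \tag{6.1}$$

This holds on a small ball if $h(z)=\max_iz_i$ and each $f_i$ is twice continuously differentiable with $\nabla^2f_i(x^*)$ positive definite. The case $m=1$ is the smooth case. Putting $x=x^*$ in (6.1) gives (I), and putting $y=x^*$ gives (II). So the earlier results apply with $p=2$.

**Theorem 6.1** *Let $J$ be locally Lipschitz, let $x^*$ be a Kuhn–Tucker point, and let (6.1) hold. Suppose that a run eventually stays in $\mathcal N$ and satisfies (1.6), where*

$$\int_0^\infty\frac{dt}{\sqrt{\omega(t)}}=\infty\qquad\text{and}\qquad\lim_{u\to\infty}\frac{g(u)}u=0. \tag{6.2}$$

*Then (3.2) holds.*

**Proof** Let $k\ge k_0$ be successful, and put $A_k=F(x_k)-\ell(x_k;d_k)$. Since $F(x_k)>F(x_k+d_k)$, condition (6.1) gives $A_k\ge\mu\|d_k\|^2$. By convexity and the optimality of $d_k$,

$$P_k\ge tA_k-\tfrac12t^2d_k^TB_kd_k,\qquad0\le t\le1,$$

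with equality at $t=1$. The derivative of the right side at $t=1$ is therefore nonnegative, that is, $d_k^TB_kd_k\le A_k$. Hence $P_k\ge A_k/2$, and $\|d_k\|^2\le C(\rho_k^2-\rho_{k+1}^2)$. It follows that

$$\frac{2\|d_k\|}{\sqrt{w_k}}\le\frac{\|d_k\|^2}{\rho_k}+\frac{\rho_k}{w_k}\le C(\rho_k-\rho_{k+1})+\frac{\rho_k}{w_k}.$$

Theorem 2.4 and Lemma 3.2, neither of which uses (H1), give $\sum_{k\ge k_0}\rho_k/w_k<\infty$. So $\sum\chi_k\|d_k\|/\sqrt{w_k}<\infty$. By Lemma 2.2 and by Lemma 3.1 with $\Omega=\sqrt\omega$, the sequence $\{S_k\}$ is bounded. Then $\{w_k\}$ is bounded, so $\sum_{k\ge k_0}\rho_k<\infty$, and (3.2) follows. $\square$

**Theorem 6.2** *Suppose that either condition in (6.2) fails. Take the Euclidean norm on $\mathbb R^2$, $h(z)=z$ and $f(x)=\frac12\kappa\|x\|^2$. For a suitable $\kappa>0$ there is a run with positive definite matrices satisfying (1.6), in which $x_k\to0$ but $\sum\|d_k\|=\infty$.*

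**Proof** Let $r_k=\|x_k\|$, and let $x_k^\perp$ be $x_k$ turned through a right angle. For $t_k\in(0,1)$, define

$$d_k=-t_kx_k+\sqrt{t_k-t_k^2}\;x_k^\perp,\qquad B_k=\kappa\Big(\frac{x_kx_k^T}{t_kr_k^2}+I-\frac{d_kd_k^T}{\|d_k\|^2}\Big),$$

and $x_{k+1}=x_k+d_k$. Then $\|d_k\|^2=t_kr_k^2$ and $r_{k+1}^2=(1-t_k)r_k^2$. The matrix $B_k$ is positive definite, $B_kd_k=-\kappa x_k$, and $\|B_k\|\le2\kappa/t_k$. The actual and predicted reductions both equal $\frac12\kappa t_kr_k^2$. So we have a run whenever $r_1\le\Delta_1$ and $\{\|d_k\|\}$ is nonincreasing.

If the second condition fails, then $g(u)\ge\delta u$ for some $\delta>0$. Take $r_1=\Delta_1$, $t_k=1/(k+1)$ and $\kappa=\delta/4$. Then $\|B_k\|\le g(k)$, $r_k=r_1/\sqrt k$ and $\|d_k\|=r_1/\sqrt{k(k+1)}$. By (3.1), this run has the required properties.

If the first condition fails, let $Q(s)=\eta\int_s^\infty\omega(t)^{-1/2}dt$, with $\eta>0$ so small that $Q(0)\le\Delta_1$. Both $Q$ and $Q^2$ are positive, decreasing and convex. Hence

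$$D(L,s)=\frac{Q(L)^2-Q(L+s)^2}s$$

is positive, continuous and nonincreasing in both $L\ge0$ and $s>0$. The equation $s=D(L,s)$ therefore has a unique positive root $s(L)$, which is nonincreasing in $L$. Put $L_0=0$, $s_k=s(L_{k-1})$ and $L_k=L_{k-1}+s_k$. We have $L_k\to\infty$, because a bound $L_k\le L$ for all $k$ would give $s_k\ge s(L)>0$.

Take $r_1=Q(0)$ and $t_k=1-Q(L_k)^2/Q(L_{k-1})^2$. Then $r_k=Q(L_{k-1})\to0$, and the step lengths $\|d_k\|=s_k$ are nonincreasing with infinite sum. Finally,

$$s_k=D(L_{k-1},s_k)\ge r_k\,\frac{Q(L_{k-1})-Q(L_k)}{s_k}\ge\frac{\eta r_k}{\sqrt{\omega(L_k)}}.$$

So $1/t_k=r_k^2/s_k^2\le\omega(L_k)/\eta^2$. With $\kappa=\eta^2/2$ we obtain $\|B_k\|\le\omega(L_k)\le\omega(S_k)$. $\square$

## 7. Discussion

The bound $\|B_k\|=O(k)$, which is enough for the global theory of Powell (1984) and Yuan (1985), does not guarantee summable steps even for a strictly convex quadratic function. The bound $o(k)$ does, under the hypotheses of Corollary 3.4(a). For the bound $C(1+S_k)^\beta$, the largest admissible exponent is $1$ for minimax problems with quadratic growth, and $2$ for smooth problems with a positive definite Hessian.

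The necessity results concern the worst case over a class of problems and over all matrices that obey the bound. They do not say that a particular quasi-Newton formula produces the matrices of Sections 4 and 6. All our convergence results assume that the iterates eventually stay near a strict minimizer. Growth of order less than $2$ is covered by the sufficient conditions for $p=2$, provided that (II$_2$) holds, but we do not claim that those conditions are then necessary.
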